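# Empirical likelihood inference for partial functional linear regression models under identifiability alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an empirical likelihood ratio for the regression parameter of the partial functional linear model and prove that it has a standard chi-square limit whenever the parameter is identifiable. No moment, eigenvalue or linearity condition is placed on the covariates, the slope function is only square integrable, and the errors may be heteroskedastic. The information for the parameter may be zero, so that root-$n$ estimation is impossible. The confidence region shrinks at the best rate that the observed design permits, up to a factor that can be made to diverge arbitrarily slowly. This factor cannot be removed in general, but it tends to one under fourth-moment conditions. Under the assumptions of Yuan and Zhang (2017), the method has the same local power as least squares.

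## 1. Introduction

Many regression problems involve both a random curve and a few scalar predictors. The partial functional linear model (Zhang et al. (2007)) lets both act linearly on the response. Its finite-dimensional parameter $\beta$ has been estimated through functional principal components (Shin (2009)), B-splines (Zhou et al. (2016)) and reproducing kernel methods (Li and Zhu (2020)).

Empirical likelihood (EL; Owen (1990)) gives confidence regions without a parametric model for the errors. Yuan and Zhang (2017) applied it to the B-spline estimating equation and obtained a weighted sum of chi-square variables as the limit. They assume fourth moments, independent errors, a smooth slope, a smooth linear regression of the scalar predictors on the curve, and a nonsingular information matrix. In regular semiparametric problems, an orthogonalized estimating function is known to restore the ordinary chi-square limit (Zhu and Xue (2006), Bravo et al. (2020)). These results still need nonsingular information and conditions on the nuisance estimators.

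The closest results outside EL concern linear functionals in regression. Hirshberg and Wager (2021) need no smoothness of the Riesz representer, and the preprint *Spectral regularization in multiple functional linear regression* (2026) needs no source condition on the slope. Both treat functionals that are estimable at the root-$n$ rate. Slower rates are covered by Chen and Pouzo (2015) under sieve approximation conditions, and by Tuo and Zou (2024) for Sobolev-type kernels, regular designs and functionals obeying power-type bounds. Armstrong et al. (2020) allow general designs but require a known bound on the nuisance coefficient.

We show that all the conditions of Yuan and Zhang on the covariates and the slope can be replaced by identifiability of $\beta$, which is necessary. One EL ratio has a $\chi^2_p$ limit under every identifiable covariate law, and we give matching upper and lower bounds for the size of its confidence region. We know of no earlier method, based on EL or otherwise, with these properties under identifiability alone.

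Several ingredients are borrowed. Our weights modify the minimax linear weights of Li (1982), Donoho (1994) and Armstrong et al. (2020). Controlling the largest weight to obtain a central limit theorem appears in the last of these papers and in Javanmard and Montanari (2014). EL for pseudo-values was used by Jing et al. (2009). Li (1984) studied when linear functionals in Hilbert space regression can be estimated consistently. That the bias at a fixed function can be of smaller order than the worst-case bias was observed in particular models by Knapik et al. (2011) and Tuo and Zou (2024). Our main step, Lemma 2, proves this for constrained weights under every identifiable covariate law.

Section 2 recalls the model and the B-spline result. Section 3 defines the EL ratio and states the theorems. Section 4 works out three examples, and Section 5 contains the proofs.

## 2. The model and the B-spline method

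Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, from
$$Y=Z^T\beta_0+\langle X,\alpha\rangle+\epsilon,\qquad X,\alpha\in H,\quad Z,\beta_0\in\mathbb R^p .$$
The sequence $(X_i,Z_i)_{i\ge1}$ is called the *design*.

Write $\mathbf Y,\mathbf Z,\boldsymbol\epsilon$ for the stacked variables, and define $\mathbf X:H\to\mathbb R^n$ by $\mathbf Xa=(\langle X_i,a\rangle)_{i\le n}$. A star denotes an adjoint, $|\cdot|$ is the Euclidean or Frobenius norm, and $\Rightarrow$ is convergence in law. The $i$th row of an $n\times p$ matrix $B$, written as a column, is $B_i$. An element of $H^p$ is regarded as an operator $\mathbb R^p\to H$, with the Hilbert–Schmidt norm.

Yuan and Zhang (2017) take $\epsilon$ centered and independent of $(X,Z)$, with variance $\sigma^2>0$. They use splines of degree $k$ and assume the following.

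**(A1)** The knots are quasi-uniform, with spacing of order $n^{-r}$, where $1/(4k+4)<r<1/2$.

**(A2)** $E\|X\|^4<\infty$, and the covariance operator of $X$ has strictly positive eigenvalues.

**(A3)** $E|Z|^4+E\epsilon^4<\infty$.

**(A4)** Each coordinate of $E(Z|X)$ equals $\langle X,g\rangle$ for some $g\in C^{k+1}$, and $\alpha\in C^{k+1}$.

**(A5)** $\Sigma=\operatorname{Var}(Z-E(Z|X))$ is positive definite.

Their estimating function is $Z_i[(I-A)(\mathbf Y-\mathbf Z\beta)]_i$, where $A$ projects onto the image of the spline space under $\mathbf X$. Their theorem gives the limit $\mathcal N^T\Sigma^{1/2}(EZZ^T)^{-1}\Sigma^{1/2}\mathcal N$, with $\mathcal N\sim N(0,I_p)$.

We use only two assumptions.

**(B1)** There are a constant $\sigma_0>0$ and a bounded function $\omega$ with $\omega(t)\to0$ as $t\to\infty$ such that, for all values of $(X,Z)$ and all $t\ge0$,
$$E(\epsilon|X,Z)=0,\qquad E(\epsilon^2|X,Z)\ge\sigma_0^2,\qquad E(\epsilon^21\{|\epsilon|>t\}|X,Z)\le\omega(t).$$

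**(B2)** If $b\in\mathbb R^p$, $a\in H$ and $b^TZ=\langle X,a\rangle$ almost surely, then $b=0$.

Any independent centered error with finite positive variance satisfies (B1). Condition (B2) says exactly that $\beta_0$ is identifiable. It follows from (A5), but it can also hold when $\Sigma=0$.

## 3. The empirical likelihood method

Our estimating function uses the curves only through $K=\mathbf X\mathbf X^*=(\langle X_i,X_j\rangle)_{i,j}$, so there are no knots to choose. Put
$$M_t=(I+K/t)^{-1},\qquad J=\mathbf Z^TM_1\mathbf Z .$$
The matrix $J$ measures the information on $\beta_0$ in the design. By the usual ridge formula,
$$b^TJb=\min_{a\in H}\{|\mathbf Zb-\mathbf Xa|^2+\|a\|^2\}. \tag{1}$$

Fix a nondecreasing function $\phi$ with $1\le\phi(t)\le\log(e+t)$ that tends to infinity, as slowly as desired. Set
$$\tau=\phi(\min\{n,\lambda_{\min}(J)\}),\qquad h_i=\min\{1,\|X_i\|^2/\tau^2\}.$$
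For an $n\times p$ matrix $B$ define
$$\Lambda(B)=\sum_{i=1}^nh_i|B_i|^2+\tau^2\max_i|B_i|^2,\qquad N(B)^2=|B|^2+\|\mathbf X^*B\|^2+\tau\Lambda(B).$$
The three terms of $N^2$ control the variance, the bias and the influence of single observations. The weights are the unique solution of a convex program:
$$V=\arg\min\{N(B):B^T\mathbf Z=J^{1/2}\},\qquad \rho=N(V)/\sqrt p . \tag{2}$$

For extreme designs, $V^T\boldsymbol\epsilon/\rho$ may be nearly degenerate. In that case we add auxiliary contrasts of the residuals. Let $s$ be a uniform random permutation of $\{1,\dots,n\}$, independent of the data, and put
$$Q_{ij}=\sqrt{2/n}\,\cos\{\pi j(s_i-\tfrac12)/n\},\qquad i\le n,\ j\le p,$$
$$\delta=1\{\lambda_{\min}(V^TV)<\rho^2/4\},\qquad U=V/\rho+\delta Q .$$

With $\tilde\beta=J^{-1}\mathbf Z^TM_1\mathbf Y$ and $\hat{\boldsymbol\epsilon}=M_{\tau^2}(\mathbf Y-\mathbf Z\tilde\beta)$, define
$$W_i(\beta)=U_i\hat\epsilon_i+\frac1{n\rho}V^T(\mathbf Y-\mathbf Z\beta-\hat{\boldsymbol\epsilon}),$$
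$$\mathcal R_n(\beta)=\sup\Big\{\prod_{i=1}^nn\pi_i:\ \sum_i\pi_iW_i(\beta)=0,\ \sum_i\pi_i=1,\ \pi_i\ge0\Big\}.$$
An empty supremum is zero. If $J$ is singular or $n\le p$, set $\mathcal R_n\equiv1$. For $0<\gamma<1$, let $q_\gamma$ be the $1-\gamma$ quantile of $\chi_p^2$. The confidence region is
$$C_n=\{\beta:-2\log\mathcal R_n(\beta)\le q_\gamma\}.$$
We measure a set $C\subset\mathbb R^p$ by its radius $r_n(C)=\sup_{\beta\in C}|J^{1/2}(\beta-\beta_0)|$.

**Theorem 1.** *Assume (B1) and (B2). The following hold conditionally on almost every design, and hence also unconditionally.*

*(a) For every $\alpha\in H$,*
$$-2\log\mathcal R_n(\beta_0)\Rightarrow\chi^2_p .$$
*The convergence is uniform over $\beta_0\in\mathbb R^p$, over $\alpha$ in any compact subset of $H$, and over error laws satisfying (B1) with given $\sigma_0$ and $\omega$.*

*(b) The region $C_n$ is convex and $r_n(C_n)=O_p(\rho)$, where $1\le\rho^2\le3\tau^3$. In particular, $\sup_{\beta\in C_n}|\beta-\beta_0|\to0$ in probability.*

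The random permutation is needed only for the conditional statements. The sample is exchangeable and the rest of the construction is permutation equivariant. Taking $s_i=i$ therefore gives a nonrandomized statistic with the same unconditional properties.

Calibration could be bought cheaply by adding a large noise term, so the size of $C_n$ matters. We next show that $\rho\to1$ under common moment conditions, and we give a condition under which $Q$ is not used.

When $E\|X\|^2+E|Z|^2<\infty$, let $\Gamma=E(X\otimes X)$ and define
$$g_n=(n\Gamma+I)^{-1}nE(XZ^T)\in H^p,\qquad \eta_n=Z-g_n^*X,\qquad \bar J=nE(\eta_n\eta_n^T)+g_n^*g_n .$$
Then $\bar J$ is the population version of $J$:
$$b^T\bar Jb=\min_{a\in H}\{nE(b^TZ-\langle X,a\rangle)^2+\|a\|^2\}. \tag{3}$$
It is positive definite under (B2). Put $\zeta_n=\sqrt n\,\bar J^{-1/2}\eta_n$ and $D_n=E(\zeta_n\zeta_n^T)$.

Let $\eta$ be the residual from projecting each coordinate of $Z$ onto the $L^2(P)$ closure of $\{\langle X,a\rangle:a\in H\}$, and let $\Sigma=E(\eta\eta^T)$. Under (A4) this is the matrix in (A5). Consider two alternative conditions.

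**(C1)** $\Sigma$ is positive definite and $E|\eta|^4<\infty$.

**(C2)** For some constant $C$, every $f=b^TZ+\langle X,a\rangle$ satisfies $Ef^4\le C(Ef^2)^2$.

Condition (C2) holds for all jointly Gaussian covariates and allows $\Sigma=0$. Below, $\chi_p^2(c)$ denotes the chi-square law with noncentrality $c$.

**Theorem 2.** *Assume (B1), (B2), $E\|X\|^4+E|Z|^2<\infty$, and either (C1) or (C2).*

*(a) In probability, $\rho\to1$ and $\bar J^{-1/2}J\bar J^{-1/2}\to I$. Hence $\sup_{\beta\in C_n}|\bar J^{1/2}(\beta-\beta_0)|=O_p(1)$.*

*(b) If $\liminf\lambda_{\min}(D_n)>1/4$, then $P(\delta=0)\to1$. If in addition $E(\epsilon^2\zeta_n\zeta_n^T)\to\Omega$ and $v_n\to v$, then*
$$-2\log\mathcal R_n(\beta_0+\bar J^{-1/2}v_n)\Rightarrow\chi^2_p(v^T\Omega^{-1}v).$$

*(c) Under (C1), $\bar J/n\to\Sigma$, $\zeta_n\to\Sigma^{-1/2}\eta$ in $L^2(P)$, and $D_n\to I$.*

The last theorem shows that the condition and the rates are sharp. Call a sequence of possibly randomized regions $C_n'$ *valid* if $\liminf_nP_\theta(\beta_0\in C_n')\ge1-\gamma$ for each fixed $\theta=(\beta_0,\alpha)$.

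**Theorem 3.** *(a) If (B2) fails, there is $b\ne0$ such that all valid regions satisfy $\liminf_nP_\theta(\beta_0+b\in C_n')\ge1-\gamma$ for every $\theta$.*

*(b) Assume (B2), and let the errors be independent standard normal. The following holds conditionally on almost every design. For any conditionally valid $C_n'$ and any $\kappa>0$, there is an open dense set of $\theta\in\mathbb R^p\times H$ at which, for some $t=t(\theta)>0$,*
$$\liminf_n\ \inf_{|e|=1}P_\theta\Big\{\sup_{\beta\in C_n'}e^TJ^{1/2}(\beta-\beta_0)\ge t\Big\}\ge1-\gamma-\kappa .$$
*If $E\|X\|^2+E|Z|^2<\infty$, the same holds with unconditional validity, unconditional probabilities, and $\bar J$ in place of $J$.*

*(c) There is a covariate law satisfying (B2) such that, for almost every design, the following is true. If the conditional coverage of $C_n'$ is asymptotically at least $1-\gamma$, uniformly as in Theorem 1(a), then $r_n(C_n')$ is not $O_p(1)$ under standard normal errors.*

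By (b), the rate in Theorem 2 cannot be improved in any direction outside a meagre set of parameters, even by regions with only pointwise coverage. By (c), the slowly diverging bound on $\rho$ in Theorem 1 cannot be replaced by a constant for any method with the same coverage guarantee.

## 4. Examples

We evaluate the limits analytically in three models. No simulations are reported.

**Model 1: the setting of Yuan and Zhang.** Conditions (A2)–(A5) imply (B2), (C1) and the moment condition of Theorem 2. Thus $P(\delta=0)\to1$, the region has diameter $O_p(n^{-1/2})$, and
$$-2\log\mathcal R_n(\beta_0+n^{-1/2}b)\Rightarrow\chi_p^2\big(b^T\Sigma\{E(\epsilon^2\eta\eta^T)\}^{-1}\Sigma b\big). \tag{4}$$
For independent errors the noncentrality is $b^T\Sigma b/\sigma^2$. This matches the covariance $\sigma^2\Sigma^{-1}$ of the least squares estimator of Zhou et al. (2016), which is efficient for normal errors.

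**Model 2: a binary treatment.** Let $Z\in\{0,1\}$ with $0<P(Z=1|X)<1$. Then (B2) holds, so Theorem 1 applies whatever the law of $X$. If $X$ is centered Gaussian, (A4) necessarily fails. However, the projection of $Z$ is then Gaussian and $\Sigma\ge E\operatorname{Var}(Z|X)>0$. So (C1) and (4) hold.

**Model 3: points of impact.** Let $X$ be standard Brownian motion and $Z=(X(t_1),\dots,X(t_p))^T$, with known $0<t_1<\dots<t_p<1$. Take independent errors with variance $\sigma^2$. Identification and estimation in such models were studied by Kneip et al. (2016).

The eigenfunctions of $\Gamma$ are $\psi_j(t)=\sqrt2\sin(\mu_jt)$, with eigenvalues $\mu_j^{-2}$, where $\mu_j=\pi(j-\frac12)$. Therefore
$$\bar J_{kl}=\sum_j\frac{n}{n+\mu_j^2}\psi_j(t_k)\psi_j(t_l),\qquad (g_n^*g_n)_{kl}=\sum_j\frac{n^2}{(n+\mu_j^2)^2}\psi_j(t_k)\psi_j(t_l).$$
We have $\psi_j(t_k)\psi_j(t_l)=\cos\{\mu_j(t_k-t_l)\}-\cos\{\mu_j(t_k+t_l)\}$. The partial sums of $\cos(\mu_jx)$ are bounded for each $0<|x|<2$, so by Abel summation the oscillating terms contribute $O(1)$. Comparing the remaining sums with integrals gives
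$$\bar J=\tfrac12\sqrt n\,I+O(1),\qquad g_n^*g_n=\tfrac14\sqrt n\,I+O(1).$$
It follows from (3) that $\Sigma=0$ and that (B2) holds. Also $D_n\to I/2$. Theorem 2 applies through (C2), so $P(\delta=0)\to1$ and, for every $\alpha\in H$,
$$-2\log\mathcal R_n(\beta_0+n^{-1/4}b)\Rightarrow\chi^2_p(|b|^2/\sigma^2).$$
The region has diameter $O_p(n^{-1/4})$, which is optimal by Theorem 3(b). The statistic and the critical value are the same as in Model 1.

## 5. Proof

Let $\mathcal S\subset H\times\mathbb R^p$ be the support of $(X,Z)$. By separability and the strong law, almost every design has the following properties.

* All design points lie in $\mathcal S$.
* For each open set meeting $\mathcal S$, the fraction of the first $n$ design points that lie in it has positive lower limit.
* For each integer $t\ge1$, $n^{-1}\sum_i\min\{1,\|X_i\|^2/t^2\}\to E\min\{1,\|X\|^2/t^2\}$.

Until the end of the proof of Theorem 1, we assume (B1) and (B2), fix such a design, and condition on it. The errors are then independent, with variances $\sigma_i^2\in[\sigma_0^2,\omega(0)]$. To obtain uniformity, we let $\beta_0$, $\alpha$ and the error law vary with $n$ within the sets described in Theorem 1(a).

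**Lemma 1.** *We have $\lambda_{\min}(J)\to\infty$, $\tau\to\infty$ and $\sum_ih_i=o(n)$. Put $V^0=M_1\mathbf ZJ^{-1/2}$. Every $B$ with $B^T\mathbf Z=J^{1/2}$ satisfies*
$$N(B)^2\ge p+|B-V^0|^2 . \tag{5}$$
*Moreover, $1\le\rho^2\le3\tau^3$.*

**Proof.** By (1), $\lambda_{\min}(J)$ is nondecreasing in $n$. Suppose it is bounded by $C$. Then there are unit vectors $b_n$ and $a_n\in H$ with
$$\sum_{i\le n}(b_n^TZ_i-\langle X_i,a_n\rangle)^2+\|a_n\|^2\le C .$$
Along a subsequence, $b_n\to b$ with $|b|=1$, and $a_n\to a$ weakly. Passing to the limit in each finite partial sum gives $\sum_{i\ge1}(b^TZ_i-\langle X_i,a\rangle)^2\le C$. Each point of $\mathcal S$ is a subsequential limit of the design, so $b^Tz=\langle x,a\rangle$ on $\mathcal S$. This contradicts (B2).

Hence $\lambda_{\min}(J)\to\infty$ and $\tau\to\infty$. For every integer $t$ we then have $\limsup n^{-1}\sum_ih_i\le E\min\{1,\|X\|^2/t^2\}$, and this bound tends to zero as $t\to\infty$.

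The matrix $V^0$ is feasible in (2), and
$$V^{0T}(I+K)V^0=I. \tag{6}$$
For feasible $B$, $V^{0T}(I+K)(B-V^0)=J^{-1/2}\mathbf Z^T(B-V^0)=0$. Thus
$$|B|^2+\|\mathbf X^*B\|^2=p+\operatorname{tr}\{(B-V^0)^T(I+K)(B-V^0)\},$$
which proves (5) and $\rho\ge1$. By (6), $|V^0|^2\le p$ and $|V_i^0|\le1$. So $N(V^0)^2\le p+\tau p+\tau^3\le3p\tau^3$. ∎

Since $N(V/\rho)^2=p$, we have
$$|V/\rho|^2\le p,\qquad\|\mathbf X^*V/\rho\|^2\le p,\qquad\Lambda(V/\rho)\le p/\tau . \tag{7}$$
The second inequality only makes the bias bounded. The next lemma uses the optimality of $V$ to show that it vanishes.

**Lemma 2.** *$\rho^{-1}V^T\mathbf X\alpha\to0$, uniformly over $\alpha$ in compact subsets of $H$.*

**Proof.** Fix $j\le p$. Let $v$ be the $j$th column of $V/\rho$, and put $a_n=\mathbf X^*v$. As $\|a_n\|\le\sqrt p$, it suffices to show that $a_n\to0$ weakly. Suppose instead that $a_n\to a\neq0$ weakly along a subsequence, to which we restrict $n$. We construct a feasible matrix with a smaller value of $N$.

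The limit $a$ lies in the closed span of the $X_i$, so $\langle x,a\rangle$ does not vanish identically on $\mathcal S$. Together with (B2), this shows that the $p+1$ coordinates of the linear map $f(x,z)=(z,\langle x,a\rangle)$ are linearly independent on $\mathcal S$. Choose points $(x_l,z_l)\in\mathcal S$, $l=0,\dots,p$, whose images form a basis of $\mathbb R^{p+1}$.

Let $I_l$ be the set of $i\le n$ for which $(X_i,Z_i)$ is within distance $\kappa$ of $(x_l,z_l)$. Let $(\bar x_l,\bar z_l)$ be the average of these points, which is also within $\kappa$ of $(x_l,z_l)$. By continuity of matrix inversion, there is $C_0$ such that, for all small $\kappa$ and all large $n$, the equation
$$\sum_lc_lf(\bar x_l,\bar z_l)=(0,\dots,0,1)$$
has a solution with $\sum_l|c_l|\le C_0$. Fix such a $\kappa$ with $2\sqrt p\,C_0\kappa\le1/4$.

Put $w=\sum_lc_l1_{I_l}/\#I_l\in\mathbb R^n$. Each $\#I_l$ is of order $n$, so for a constant $C_1$,
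$$\mathbf Z^Tw=0,\qquad\langle\mathbf X^*w,a\rangle=1,\qquad\|\mathbf X^*w\|\le C_1,\qquad\max_i|w_i|=O(1/n).$$
For large $n$,
$$|\langle\mathbf X^*w,a_n-a\rangle|\le C_0\max_l|\langle x_l,a_n-a\rangle|+2\sqrt p\,C_0\kappa\le\tfrac12,$$
and therefore $\langle\mathbf X^*w,a_n\rangle\ge1/2$.

Replace the column $v$ of $V/\rho$ by $v-tw$, where $t=1/(2C_1^2)$, and call the result $B$. Then $\rho B$ is feasible in (2), and
$$\|\mathbf X^*(v-tw)\|^2\le\|a_n\|^2-t+t^2C_1^2=\|a_n\|^2-1/(4C_1^2).$$
The remaining part of $N^2$, namely $|\cdot|^2+\tau\Lambda(\cdot)$, is the square of a norm. It is at most $p$ at $V/\rho$, and it is $O(\tau/n+\tau^3/n^2)=o(1)$ at $B-V/\rho$. So it changes by $o(1)$. Hence $N(\rho B)<N(V)$ for large $n$, contradicting (2). ∎

The columns of $Q$ are orthonormal and sum to zero, and $|Q_i|^2\le2p/n$. The variance formula for a linear permutation statistic gives
$$E|Q^Ty|^2=\frac p{n-1}\sum_i(y_i-\bar y)^2\le\frac{p|y|^2}{n-1},\qquad y\in\mathbb R^n. \tag{8}$$

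**Lemma 3.** *Let $d=\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon$. Then*
$$E|d|^2=o(n),\qquad E|Q^Td|^2\to0,\qquad E\sum_i|U_i|^2d_i^2\to0 .$$

**Proof.** Write $d=r-(I-M_{\tau^2})\boldsymbol\epsilon$, where
$$r=M_{\tau^2}\mathbf X\alpha-M_{\tau^2}\mathbf Z(\tilde\beta-\beta_0).$$
Diagonalizing $K$ shows that $M_tKM_t\preceq(t/4)I$ and $M_t^2\preceq tM_1$ for $t\ge1$. Also $J^{1/2}(\tilde\beta-\beta_0)=V^{0T}(\mathbf X\alpha+\boldsymbol\epsilon)$, which has bounded second moment by (6). Hence $E|r|^2\le C\tau^2$.

Next, $(I-M_{\tau^2})^2\preceq I-M_{\tau^2}$, and the latter matrix is bounded above both by $I$ and by $K/\tau^2$. So the $i$th coordinate of $(I-M_{\tau^2})\boldsymbol\epsilon$ has variance at most $\omega(0)h_i$. By Lemma 1 and (7),
$$E|d|^2\le C\Big(\tau^2+\sum_ih_i\Big)=o(n),\qquad E\sum_i|V_i/\rho|^2d_i^2\le C\Lambda(V/\rho)\to0 .$$
The remaining claims follow from (8), the independence of $d$ and $Q$, and the bound $|U_i|^2\le2|V_i/\rho|^2+4p/n$. ∎

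**Lemma 4.** *Let $\Omega_n=\sum_i\sigma_i^2U_iU_i^T$. With probability tending to one, its eigenvalues lie in $[\sigma_0^2/4,\,4p\,\omega(0)]$. Moreover,*
$$\Omega_n^{-1/2}U^T\boldsymbol\epsilon\Rightarrow N(0,I),\qquad\max_i|U_i\epsilon_i|=o_p(1),\qquad\sum_iU_iU_i^T\epsilon_i^2=\Omega_n+o_p(1).$$

**Proof.** By (7), $|U|^2\le4p$ and
$$\max_i|U_i|\le m_n:=(p/\tau^3)^{1/2}+(2p/n)^{1/2}\to0 .$$
By (8), $|Q^TV|/\rho\le1/4$ with probability tending to one. Condition on any permutation with this property. If $\delta=0$, then $U^TU\succeq I/4$ by definition. If $\delta=1$, then $U^TU\succeq I+(Q^TV+V^TQ)/\rho\succeq I/2$. This gives the eigenvalue bounds.

For each $t>0$,
$$\sum_iE\big(|U_i\epsilon_i|^21\{|U_i\epsilon_i|>t\}\big)\le4p\,\omega(t/m_n)\to0 .$$
This is Lindeberg's condition, and it yields the first two limits.

For the third, split $\epsilon_i^2$ according to whether $|\epsilon_i|\le t$. The centered sum of the bounded parts has mean square at most $4pt^4m_n^2$. The centered sum of the other parts has mean norm at most $8p\,\omega(t)$. Let $n\to\infty$ and then $t\to\infty$. All these bounds are uniform over the permutations considered. ∎

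**Lemma 5.** *For each $L<\infty$, uniformly in $|u|\le L$,*
$$-2\log\mathcal R_n(\beta_0+\rho J^{-1/2}u)=(U^T\boldsymbol\epsilon-u)^T\Omega_n^{-1}(U^T\boldsymbol\epsilon-u)+o_p(1). \tag{9}$$

**Proof.** Since $V^T\mathbf Z=J^{1/2}$, at this value of $\beta$ we have
$$W_i=U_i\epsilon_i+U_id_i+c/n,\qquad c=\rho^{-1}V^T\mathbf X\alpha-u-\rho^{-1}V^Td .$$
By Lemmas 2 and 3, $|c|^2/n=o_p(1)$, and so $\sum_i|W_i-U_i\epsilon_i|^2=o_p(1)$. The same lemmas give
$$S:=\sum_iW_i=U^T\boldsymbol\epsilon-u+\rho^{-1}V^T\mathbf X\alpha+\delta Q^Td=U^T\boldsymbol\epsilon-u+o_p(1).$$
By Lemma 4 and the Cauchy–Schwarz inequality,
$$\hat\Omega:=\sum_iW_iW_i^T=\Omega_n+o_p(1),\qquad m:=\max_i|W_i|=o_p(1).$$
All these statements are uniform in $|u|\le L$.

The rest is Owen's argument. For a large constant $C$, with probability arbitrarily close to one, $|S|\le C$ and the eigenvalues of $\hat\Omega$ lie in $[1/C,C]$. On the ball $|\lambda|\le3C^2$, Taylor's formula gives
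$$F(\lambda):=2\sum_i\log(1+\lambda^TW_i)=2\lambda^TS-\lambda^T\hat\Omega\lambda+O(m).$$
For small $m$ this is negative on the boundary, while $F(0)=0$. So $F$ has an interior maximizer $\hat\lambda$.

The first-order condition shows that $\pi_i=\{n(1+\hat\lambda^TW_i)\}^{-1}$ is feasible. It is optimal, because the arithmetic–geometric mean inequality gives $\prod_in\pi_i'(1+\hat\lambda^TW_i)\le1$ for every feasible $\pi'$. Since $\hat\Omega^{-1}S$ lies in the ball, we obtain $-2\log\mathcal R_n=F(\hat\lambda)=S^T\hat\Omega^{-1}S+O(m)$, which proves (9). ∎

**Proof of Theorem 1.** Part (a) follows from (9) with $u=0$ and Lemma 4.

For (b), note that $W_i(\beta)=W_i(0)-(n\rho)^{-1}J^{1/2}\beta$. Hence $C_n$ is the image of the convex set of probability vectors with $\sum_i\log(n\pi_i)\ge-q_\gamma/2$ under the linear map $\pi\mapsto n\rho J^{-1/2}\sum_i\pi_iW_i(0)$. So $C_n$ is convex.

For large $L$, the event $|U^T\boldsymbol\epsilon|\le L/2$ has probability close to one. On this event, the quadratic form in (9) vanishes at a point inside the ball $|u|\le L$. On the boundary it is at least $L^2/(16p\,\omega(0))$, which exceeds $q_\gamma+1$ for large $L$. Outside a further event of vanishing probability, the region in the coordinate $u$ therefore meets the ball and misses its boundary. By convexity it lies inside the ball. Thus $r_n(C_n)=O_p(\rho)$.

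Finally, $\rho^2/\lambda_{\min}(J)\le3\log^3(e+\lambda_{\min}(J))/\lambda_{\min}(J)\to0$. The unconditional statements follow by dominated convergence. ∎

**Proof of Theorem 2.** Probabilities are now unconditional. We begin with (c). By orthogonality,
$$b^T\bar Jb/n=b^T\Sigma b+E\{b^T(\eta_n-\eta)\}^2+\|g_nb\|^2/n .$$
By (3), the upper limit of the left side is at most $b^T\Sigma b$. Hence $\bar J/n\to\Sigma$, $\eta_n\to\eta$ in $L^2(P)$, and $\|g_n\|^2/n\to0$. Under (C1) this proves (c).

*Step 1: population weights.* Put $G=g_n\bar J^{-1/2}$, and let $T$ have rows $n^{-1/2}\zeta_n(X_i,Z_i)$. The definitions give
$$\mathbf Z\bar J^{-1/2}=T+\mathbf XG,\qquad D_n+G^*G=I,\qquad\sqrt n\,E(X\zeta_n^T)=G. \tag{10}$$
If (C1) holds, set $\tilde\zeta_n=\Sigma^{-1/2}\eta$, and note that $E(X\tilde\zeta_n^T)=0$ and $G\to0$. Otherwise (C2) holds, and we set $\tilde\zeta_n=\zeta_n$. In both cases,
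$$\sup_nE|\tilde\zeta_n|^4<\infty,\qquad E|\tilde\zeta_n-\zeta_n|^2\to0,\qquad\|\sqrt n\,E(X\tilde\zeta_n^T)-G\|\to0 .$$
Define $\tilde T$ from $\tilde\zeta_n$ in the same way as $T$. Then $|\tilde T-T|=o_p(1)$ and $\tilde T^T\tilde T=D_n+o_p(1)$. Also
$$\tau\Lambda(\tilde T)\le\tau^{-1}\sum_i\|X_i\|^2|\tilde T_i|^2+\tau^3\Big(\sum_i|\tilde T_i|^4\Big)^{1/2}=O_p(\tau^{-1}+\tau^3n^{-1/2})=o_p(1).$$

*Step 2: a small correction.* Let
$$\xi=\mathbf X^*\tilde T-G,\qquad\hat\Gamma=\mathbf X^*\mathbf X/n,\qquad R=(I+\sqrt n\,\hat\Gamma)^{-1}.$$
Let $\Pi_k$ project onto the first $k$ eigenvectors of $\Gamma$ with positive eigenvalues, or onto all of them if there are fewer. By independence and the Cauchy–Schwarz inequality,
$$E\|(I-\Pi_k)\xi\|^2\le C\{E\|(I-\Pi_k)X\|^4\}^{1/2}+o(1).$$
Taking $k=0$ shows that $\|\xi\|=O_p(1)$. The first term on the right tends to zero as $k\to\infty$, since $X$ lies almost surely in the closure of the range of $\Gamma$.

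In operator norm, $\|R\|_{\rm op}\le1$ and $\|R\Gamma\|_{\rm op}\le\|\hat\Gamma-\Gamma\|_{\rm op}+n^{-1/2}=o_p(1)$. So $\|R\Pi_k\|_{\rm op}=o_p(1)$ for each $k$, and consequently $\|R\xi\|=o_p(1)$.

Put $\hat T=\tilde T-n^{-1/2}\mathbf XR\xi$. Then
$$\mathbf X^*\hat T-G=R\xi=o_p(1),\qquad|\hat T-\tilde T|\le\tfrac12n^{-1/4}\|\xi\| .$$
Since $\Lambda(B)\le2\tau^2|B|^2$ for every $B$, we also have $\tau\Lambda(\hat T)=o_p(1)$. By (10),
$$\Psi:=\hat T^T\mathbf Z\bar J^{-1/2}=I+o_p(1),\qquad\hat T^T(I+K)\hat T=I+o_p(1). \tag{11}$$

*Step 3: comparison with $V$.* Let $\Phi=\bar J^{-1/2}J^{1/2}$. By (1) and (10),
$$\Phi\Phi^T\preceq T^TT+G^*G=I+o_p(1).$$
In the other direction, with $\Delta=M_1\mathbf Z\bar J^{-1/2}-\hat T$, (11) gives
$$0\preceq\Delta^T(I+K)\Delta=\Phi\Phi^T-I+o_p(1).$$
Hence $\Phi\Phi^T=\bar J^{-1/2}J\bar J^{-1/2}\to I$ in probability.

The matrix $B=\hat T(\Psi^T)^{-1}\Phi$ is feasible in (2), and $N(B)^2=p+o_p(1)$. So $\rho\to1$ in probability, which with Theorem 1(b) proves (a). Applying (5) to both $B$ and $V$ gives $|V-B|=o_p(1)$, and hence $|V-\tilde T\Phi|=o_p(1)$.

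It follows that $\lambda_{\min}(V^TV)=\lambda_{\min}(D_n)+o_p(1)$, which proves the first claim of (b). Under the conditions of (b), we then have $|U-\tilde T\Phi|=o_p(1)$. By Chebyshev's inequality and the boundedness of the $\sigma_i^2$, $\Omega_n=\Phi^T\Omega\Phi+o_p(1)$.

Apply (9) with $u=\Phi^Tv_n/\rho$. This vector depends only on the design, and $u^T\Omega_n^{-1}u\to v^T\Omega^{-1}v$ in probability. The central limit theorem in Lemma 4 was proved conditionally on the design and the permutation, so the noncentral limit follows. ∎

**Proof of Theorem 3.** (a) If $b^TZ=\langle X,a\rangle$ almost surely with $b\ne0$, then $(\beta_0,\alpha)$ and $(\beta_0+b,\alpha-a)$ give the same law. Apply validity at the second point.

(b) We combine the Baire category theorem with a standard two-point argument, as in Low (1997). Fix a design with $\lambda_{\min}(J)\to\infty$. By validity, the sets
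$$F_m=\{\theta'=(\beta',\alpha'):P_{\theta'}(\beta'\in C_n')\ge1-\gamma-\kappa/2\text{ for all }n\ge m\}$$
cover $\mathbb R^p\times H$. By Baire's theorem, the union of the interiors of their closures is open and dense. Take $\theta$ in this union. Choose $m$ and $0<t\le\kappa/3$ so that the ball of radius $4t$ about $\theta$ lies in the closure of $F_m$.

Let $n\ge m$ satisfy $\lambda_{\min}(J)\ge1$, and let $|e|=1$. Put $b=J^{-1/2}e$, and let $a$ attain the minimum in (1). Then $|b|$, $\|a\|$ and $|\mathbf Zb-\mathbf Xa|$ are all at most one. So $\theta+2t(b,-a)$ lies in the ball.

Choose $\theta'\in F_m$ so close to this point that $e^TJ^{1/2}(\beta'-\beta_0)\ge t$ and the means of $\mathbf Y$ under $\theta$ and $\theta'$ are at distance at most $3t$. By Pinsker's inequality, the two laws are within $3t/2\le\kappa/2$ in total variation. Therefore $P_\theta(\beta'\in C_n')\ge1-\gamma-\kappa$, as required.

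For the unconditional version, (1) and (3) give $EJ\preceq\bar J$. So $\lambda_{\min}(\bar J)\to\infty$ by Lemma 1 and Fatou's lemma. The Kullback–Leibler divergence for a parameter difference $(b,-a)$ is $\frac n2E(b^TZ-\langle X,a\rangle)^2$. The same argument now applies with (3) in place of (1).

(c) Take $p=1$, $X=0$ and $Z>0$ with $P(Z^2>x)=1/\log x$ for $x\ge e$. Then $J=\sum_iZ_i^2$. For positive i.i.d. variables with a slowly varying tail, the ratio of the maximum to the sum tends to one in probability (Darling (1952)). Let $i^*$ be the index of the largest of $Z_1,\dots,Z_n$. Along a deterministic subsequence, $Z_{i^*}^2/J\to1$ almost surely. Fix a design for which this holds and the $Z_i$ are distinct.

Given $L>0$ and $0<\kappa<1$, put $\beta'=\beta_0+L/\sqrt J$ and $y=LZ_{i^*}/\sqrt J\le L$. Let $P'$ be the law with parameter $\beta'$ and standard normal errors, except at $i^*$. There, add to the error an independent variable equal to $-y$ with probability $1-\kappa$ and to $y(1-\kappa)/\kappa$ with probability $\kappa$.

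This variable is centered and bounded by $L/\kappa$. So these error laws satisfy (B1) with $\sigma_0$ and $\omega$ independent of $n$, and $P'(\beta'\in C_n')\ge1-\gamma-o(1)$.

Let $P$ be the law with parameter $\beta_0$ and standard normal errors. The laws of $Y_{i^*}$ under $P$ and $P'$ are within $\kappa$ in total variation. The joint laws of the other coordinates are within $\frac L2(1-Z_{i^*}^2/J)^{1/2}$. Hence, along the subsequence,
$$P\{r_n(C_n')\ge L\}\ge P(\beta'\in C_n')\ge1-\gamma-\kappa-o(1).$$
Since $L$ and $\kappa$ are arbitrary, $r_n(C_n')$ is not $O_p(1)$. ∎
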